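# The Approximation Threshold for Decoding in Smooth Word-Replacement Translation Models

Claude

*Autonomous unpublished manuscript*

Knight (1999) proved that decoding in IBM Model 1 with a bigram source is NP-complete. His reductions use zero probabilities, which smoothing removes. We consider tables in which changing the conditioning word alters a source probability by a factor of at most $B$, and a channel probability by a factor of at most $R$. Fix $B,R>1$ and let $\tau=(R-1)\sqrt{\ln B/(2R)}$. For an $m$-word input and any $\delta>0$, we show that it is NP-hard to come within a factor $\exp((\tau-\delta)\sqrt m)$ of the best score, even when the translation must also have $m$ words. Conversely, if the model rules out translations shorter than $m/3$, a deterministic polynomial-time decoder comes within $\exp(\tau\sqrt m+O(1))$. The constant $\tau$ is therefore exact for this class, unless P = NP. We also determine the logarithm of the best factor, up to constants, when $B$, $R$ and the minimum length $L$ vary with $m$, subject to $\ln B\le m^{1-\delta}$, $R\ge1+\delta$ and $m^\delta\le L\le m/3$.

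## 1. Introduction

In the source-channel approach of Brown et al. (1993), a French sentence is translated by searching for the English sentence that best explains it. Knight (1999) showed that this search is NP-complete for their simplest channel, Model 1. In his instances it is hard to tell whether any translation has nonzero probability, so unrestricted tables allow no approximation at all.

Trained tables are usually smoothed, and then every string of an admissible length has nonzero probability. The question becomes how much probability a fast decoder must give up. This paper answers that question in terms of the ratios between table entries. We strengthen Knight's theorem to a hardness-of-approximation result that holds for tables within any fixed factor of uniform. We also give a decoder showing that the strengthened result is optimal, down to the constant in the exponent, when very short translations are excluded.

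## 2. Mixture Decoding

We start with an easier task, in which the decoder may return a probability distribution over sentences.

An instance consists of a French string $f=f_1\cdots f_m$, an English vocabulary of $v$ words, and explicit rational tables $b$, $s$ and $\epsilon$. An English string $e$ of length $l\le 2m$ has score $S(e)=P(e)P(f|e)$, where

$$P(e)=b(e_1|\text{boundary})\,b(\text{boundary}|e_l)\prod_{i=2}^l b(e_i|e_{i-1}),$$

$$P(f|e)=\epsilon(m|l)\prod_{j=1}^m\frac1l\sum_{i=1}^l s(f_j|e_i).$$

We call the tables **$(B,R)$-smooth** if $b$ and $s$ are positive and

$$b(x|y)\le B\,b(x|y'),\qquad s(\omega|y)\le R\,s(\omega|y')$$

for all arguments, including the boundary in the case of $b$. Thus $B=1$ describes a unigram source. A length $l\le2m$ is **admissible** if $\epsilon(m|l)>0$, and we assume that some length is admissible. Throughout,

$$\beta=\ln B,\qquad \sigma^2=\frac{(R-1)^2}{4R},\qquad \tau=\sigma\sqrt{2\beta}=(R-1)\sqrt{\frac{\ln B}{2R}}.$$

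Fix an admissible length $l$, and define

$$T(e)=\ln P(e),\qquad X_j(e)=\frac1l\sum_{i=1}^l\frac{s(f_j|e_i)}{\min_y s(f_j|y)}\in[1,R].$$

Up to an additive term independent of $e$, the log-score is

$$G(e)=T(e)+\sum_j\ln X_j(e).$$

For a distribution $Q$ over strings of length $l$, let $T(Q)$ and $X_j(Q)$ denote expectations, and put $G(Q)=T(Q)+\sum_j\ln X_j(Q)$. This function is concave in $Q$. We can maximize it by the method of Frank and Wolfe (1956); Zhao and Freund (2023) analyze that method for logarithmic objectives in general.

**Lemma 1.** In polynomial time we can find an explicit distribution $Q$ with $G(Q)\ge\max_eG(e)-2$.

*Proof.* Replace the numbers $\ln b(x|y)$ by rationals, accurately enough that no $T(e)$ changes by more than $1/2$. It then suffices to come within 1 of the maximum. Let $C$ be an integer, polynomial in the input size, that bounds all differences $|T(e)-T(e')|$. Put $M=1+C+2m$ and

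$$\Gamma(e)=T(e)-T(Q)+\sum_jy_j,\qquad y_j=\frac{X_j(e)}{X_j(Q)}-1.$$

Run the following procedure.

```
1. let Q be concentrated on any one string of length l
2. repeat:
   a. find a string e of length l that maximizes Γ = Γ(e)
   b. if Γ ≤ 1, return Q
   c. pick a power of two θ between 1/(4ΓM²) and 1/(2ΓM²)
   d. replace Q by (1-θ)Q + θe
```

Apart from a constant, $\Gamma(e)$ is a sum of word terms and bigram terms, so the Viterbi algorithm performs step 2a. Since $\ln(1+y)\le y$, we have $G(e)-G(Q)\le\Gamma(e)$ for every $e$. The returned $Q$ is therefore good enough.

Suppose $\Gamma>1$. Each $y_j\ge-1$, so $\sum_j|y_j|\le\Gamma+C+2m\le\Gamma M$. Also $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Step 2d thus increases $G(Q)$ by at least

$$\theta\Gamma-\theta^2\Gamma^2M^2\ge\theta\Gamma/2\ge1/(8M^2).$$

The range of $G$ is polynomial in the input size, and hence so is the number of rounds. Each round adds one string, and polynomially many bits to each weight. ∎

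## 3. Splicing

To turn a mixture into a sentence, we cut the $l$ positions into $K$ consecutive blocks and fill each block from an independent sample of $Q$. More blocks bring the channel averages closer to their means, but each seam may cost source probability. Approximating a mixture by sampling is Maurey's method (Pisier, 1981), and Li and Barron (1999) prove related bounds for log-likelihood. We need the following form.

**Lemma 2.** Let $x_1,\dots,x_K$ be independent random variables in $[1,R]$. Let $X=\sum_kw_kx_k$, where $0\le w_k\le w$ and $\sum_kw_k=1$, and let $\mu=\mathrm EX$. Then

$$\ln\mu-\mathrm E\ln X\le H(w):=\min\Big\{\ln\big(1+w(R-1)\big),\ \tfrac12\sigma^2w+C_Rw^2\Big\},$$

where $C_R$ depends only on $R$.

*Proof.* Let $x_k'$ be an independent copy of $x_k$, and let $X^{(k)}$ be $X$ with $x_k'$ in place of $x_k$. Since $X^{(k)}\ge1$, we have $X\le(1+w(R-1))X^{(k)}$. Exchanging $x_k$ with $x_k'$ gives

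$$\mathrm E\frac\mu X=\sum_k\mathrm E\frac{w_kx_k'}{X}=\sum_k\mathrm E\frac{w_kx_k}{X^{(k)}}\le1+w(R-1).$$

Jensen's inequality yields the first bound.

For the second, put $z=X/\mu-1\ge1/R-1$. Taylor's theorem gives

$$-\ln(1+z)\le-z+z^2/2-z^3/3+R^4z^4/4.$$

Here $\mathrm Ez=0$. By independence, $|\mathrm Ez^3|\le R^3w^2$ and $\mathrm Ez^4\le4R^4w^2$. Write $\mu_k=\mathrm Ex_k$. From $\mathrm E[(R-x_k)(x_k-1)]\ge0$ we get $\operatorname{Var}x_k\le(R-\mu_k)(\mu_k-1)$. This bound is concave in $\mu_k$, so

$$\mathrm Ez^2\le w\,\frac{(R-\mu)(\mu-1)}{\mu^2}=\frac wR\Big(\frac R\mu-1\Big)\Big(R-\frac R\mu\Big)\le w\sigma^2.$$

The last step holds because the two factors in parentheses sum to $R-1$. ∎

**Lemma 3.** For $(B,R)$-smooth tables and $1\le K\le l$, a deterministic polynomial-time algorithm finds a string $e$ of length $l$ with

$$G(e)\ge\max_{e'}G(e')-K\beta-mH\Big(\frac1K+\frac1l\Big)-3.$$

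*Proof.* Take $Q$ from Lemma 1, and use blocks of length at most $\lceil l/K\rceil$. Draw $K$ independent strings from $Q$. Let $e$ agree with the $k$th string on the $k$th block.

Assign each factor of $P(e)$ to the block of the word it predicts, and assign the final boundary factor to the last block. Away from the $K-1$ seams, each factor equals the corresponding factor of that block's sample. At a seam it is at least $1/B$ times as large. Hence $\mathrm ET(e)\ge T(Q)-K\beta$.

Each $X_j(e)$ is a weighted sum of independent block averages, with weights at most $1/K+1/l$ and with mean $X_j(Q)$. By Lemma 2,

$$\mathrm EG(e)\ge G(Q)-K\beta-mH(1/K+1/l).$$

We remove the randomness by the method of conditional expectations (Raghavan, 1988). Fix the samples one at a time, each time choosing the string in the support of $Q$ with the largest estimated conditional expectation of $G(e)$. If every estimate is accurate to $1/(2K)$, the total loss is at most 1.

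It remains to compute these estimates. Each term of $T(e)$ involves at most two samples, so its expectation can be evaluated directly. For $\ln X_j$, write $X_j=1+\sum_kw_k(x_k-1)$ and tabulate its distribution one block at a time. Round each partial sum down to a power of $1+\zeta$, where $\zeta=1/(4mK^2)$. The tables have polynomial size, and rounding changes $\sum_j\ln X_j$ by at most $mK\zeta=1/(4K)$. The remaining tolerance covers numerical evaluation of logarithms. ∎

## 4. Machine Translation with Smooth Tables

The **loss** of a returned string $e$ is $\ln(\max_{e'}S(e')/S(e))$, where the maximum is over all lengths up to $2m$. Knight's decision problem M1-DECIDE asks whether some score exceeds a given number. For lower bounds on loss we use its gap version.

**M1-GAP($\Lambda$).** Given an instance and a rational $k>0$, answer yes if some string has $S(e)\ge k$, and answer no if every string has $S(e)<k\exp(-\Lambda)$.

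An algorithm for M1-DECIDE separates these cases, and so does a decoder with loss at most $\Lambda$. Our reductions leave enough slack to make the comparisons at polynomial precision.

**Theorem 1.** Fix rationals $B,R>1$. Consider $(B,R)$-smooth instances in which every admissible length is at least $m/3$.

(a) A deterministic polynomial-time decoder has loss at most $\tau\sqrt m+O(1)$.

(b) For each $\delta\in(0,\tau)$, M1-GAP($(\tau-\delta)\sqrt m$) is NP-hard. This holds even if $m$ is the only admissible length, all entries of $b$ are within a factor $B$ of one another, and all entries of $s$ are within a factor $R$ of one another.

Part (b) implies Knight's hardness theorem. The next statement lets the parameters grow, and gives up the exact constant.

**Theorem 2.** Fix $\delta\in(0,1)$. Let the rationals $B(m),R(m)$ and the integer $L(m)$ be computable in time polynomial in $m$. Suppose that for large $m$,

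$$0\le\ln B\le m^{1-\delta},\qquad R\ge1+\delta,\qquad m^\delta\le L\le m/3.$$

Put

$$\psi(K)=m\ln(1+R/K),\qquad\Delta=\min_{K\in\{1,\dots,L\}}\big(K\ln B+\psi(K)\big).$$

Consider $(B,R)$-smooth instances in which every admissible length is at least $L$.

(a) A deterministic polynomial-time decoder has loss at most $4\Delta$ for large $m$.

(b) M1-GAP($c_0\Delta$) is NP-hard, for a constant $c_0>0$ depending only on $\delta$.

For both upper bounds, apply Lemma 3 to every admissible $l$ and every $K\le l$, and return the best string found. In Theorem 1, the choice $K=\lceil\sigma\sqrt{m/(2\beta)}\rceil$ is available for large $m$. It gives loss at most

$$K\beta+\frac{\sigma^2m}{2K}+O\Big(\frac ml+\frac m{K^2}+1\Big)=\tau\sqrt m+O(1).$$

The choice $K=1$ handles bounded $m$. In Theorem 2, we have $mH(1/K+1/l)\le m\ln(1+2R/K)\le2\psi(K)$, so the loss is at most $2\Delta+3$. This is below $4\Delta$, because $\Delta\ge m\ln(1+3/m)>2$.

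The two lower bounds use tables of a common form. A single length $l$ is made admissible by setting $\epsilon(m|l)=1$, and $\epsilon(m+1|l')=1$ for $l'\ne l$. On the $v$ English words and the boundary, the source favors repetition:

$$b(x|y)=\begin{cases}B/(B+v)&\text{if }x=y\\1/(B+v)&\text{otherwise.}\end{cases}$$

For a French vocabulary $F$, the channel is

$$s(\omega|x)=\frac{1+Z(\omega,x)}{|F|}.$$

We will choose $Z$ so that the numbers $1+Z$ are positive and within a factor $R$ of one another. For each $x$, the values $Z(\omega,x)$ will sum to zero both over $\omega\in F$ and over the tokens of $f$.

Given $e$ of length $l$, let $p_x$ be the fraction of its positions holding the word $x$. Put $z(\omega)=\sum_xp_xZ(\omega,x)$ and $\phi(z)=z-\ln(1+z)$. Let $\operatorname{runs}(e)$ count the maximal stretches of one repeated word. Since $\sum_jz(f_j)=0$,

$$S(e)=S_0\exp(-\operatorname{cost}(e)),\qquad\operatorname{cost}(e)=\beta\operatorname{runs}(e)+\sum_{j=1}^m\phi(z(f_j)),\tag{1}$$

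where $S_0=B^l(B+v)^{-l-1}|F|^{-m}$. We write $r$ for the number of distinct words in $e$, so that $\operatorname{runs}(e)\ge r$.

The function $\phi$ is convex and nonnegative, and it increases for $z\ge0$. Wherever the terms are defined,

$$\phi(z)\ge\frac{z^2}2-\frac{z^3}3,\qquad\phi(z)+\phi(-z)\ge z^2,\qquad\phi(z)\ge\frac{z^2}6\ \text{ if }z\le2.\tag{2}$$

These follow, respectively, from Taylor's theorem, from $-\ln(1-z^2)\ge z^2$, and from $\phi'(z)=z/(1+z)$. Symbols introduced within each reduction are local to it.

### 4.1 Reduction 1 (from Label Cover Problem)

This reduction proves Theorem 1(b). In a yes instance, a few runs will make every $z(\omega)$ vanish. In a no instance, the $r$ words of a competitive sentence will cancel essentially no better than independent samples do. Its cost will then be at least about $\beta r+\sigma^2m/(2r)$.

A Label Cover instance is a bipartite graph on $U\cup W$, with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labeling gives each vertex of $U$ a label in $\Sigma$ and each vertex of $W$ a label in $\Sigma'$. It satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. We use the following result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

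*For each $\gamma>0$ there are fixed alphabets and fixed left and right degrees $d_1,d_2$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges.*

Make $d_1$ copies of every left vertex and $d_2$ copies of every right vertex, and join all copies of adjacent vertices. This preserves the best satisfiable fraction, as one sees by picking a random copy of each vertex. We may thus assume that $|U|=|W|=n$ and that the graph is $d$-regular, with $d$ constant. By taking disjoint unions, we may also assume that $n$ exceeds any given constant. Split the edges into perfect matchings $M_1,\dots,M_d:U\to W$.

**Constants.** Fix a rational $\eta>0$ with $7\eta\tau<\delta$.

Let $q$ be an odd prime, let $p\in(0,1)$ be a multiple of $1/q$, and put $\mu=1+p(R-1)$. Define $g$ on $\mathbb F_q$ to equal $R/\mu-1$ on $pq$ elements and $1/\mu-1$ on the rest. Then $|g|\le R$, and $g$ has mean zero and mean square $p(1-p)(R-1)^2/\mu^2$. At $p=1/(R+1)$ this expression equals $\sigma^2$. We can therefore fix $q$ and $p$ so that

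$$\mathrm Eg^2\ge(1-\eta)\sigma^2.$$

Fix a rational $\kappa>0$ with $1\pm2\kappa\in[1/\mu,R/\mu]$. Then choose integers $\lambda$ and $D$ and the Label Cover parameter $\gamma$, in this order, with

$$\lambda\ge\max\Big\{\frac{4\tau}{\eta\kappa^2},\frac\beta{\eta\tau}\Big\},\qquad D\ge\frac{4q^2\tau\lambda}{\beta\eta^2},\qquad\gamma=\frac{\eta^2}{4qD}.$$

**English words.** A *slot* is a pair $\alpha=(i,u)\in\mathbb F_q\times U$, so there are $N=qn$ slots. We create an English word $(i,u,a)$ for each slot $(i,u)$ and label $a\in\Sigma$, and call $i$ its *index*. Set $l=m=(\lambda N)^2$.

A *cell* is an element of $W\times\Sigma'$. Each vector $t\in\{1,\dots,d\}^{\mathbb F_q}$ sends the word $(i,u,a)$ to the cell $(w,\pi_{uw}(a))$, where $w=M_{t_i}(u)$.

**French words.** We need 3-wise independent values on the cells, drawn from a sample space of size $o(m)$. The classical elliptic quadric construction (Bose, 1947) supplies them.

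Let $\nu$ be a nonsquare in $\mathbb F_q$, and let $\mathcal O=\{(x,y,x^2-\nu y^2)\}\subset\mathbb F_q^3$. A vertical line meets $\mathcal O$ once. On any other line, membership in $\mathcal O$ is a quadratic equation with nonzero leading coefficient. So $\mathcal O$ has no three collinear points. Neither does the product $\mathcal O^h$, since every line projects injectively onto a line in some factor.

Take the least $h$ with $q^{2h}\ge n|\Sigma'|$, and identify the cells with distinct points of $\mathcal O^h$. There are $q^{3h+1}=O(n^{3/2})$ affine functions $\theta:\mathbb F_q^{3h}\to\mathbb F_q$. A uniformly random one takes independent uniform values at any three distinct cells.

The French vocabulary has three parts.

- There is a *consistency word* for each pair $(t,\theta)$. If $t$ sends $(i,u,a)$ to the cell $c$, set $Z((t,\theta),(i,u,a))=g(\theta(c)+i)$.
- Let $\chi$ be a $\pm1$ matrix with fewer than $2N$ rows and with orthogonal columns indexed by the slots, taken from a Sylvester–Hadamard matrix. Each row $\rho$ gives two *balance words* $(\rho,\pm)$. For an English word $x$ in slot $\alpha$, set $Z((\rho,\pm),x)=\pm\kappa\big(\chi_{\rho\alpha}-\frac1N\sum_{\alpha'}\chi_{\rho\alpha'}\big)$.
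- There is one *filler word*, with $Z=0$.

Every $1+Z$ lies in $[1/\mu,R/\mu]$. For each English word, $Z$ sums to zero over each part.

Let $n_1=O(n^{3/2})$ and $n_2=O(n)$ be the sizes of the first two parts. The string $f$ contains each consistency word $\lfloor(1-\eta)m/n_1\rfloor$ times and each balance word $\lfloor\eta m/n_2\rfloor$ times, and is completed with fillers. Because $m=\Theta(n^2)$, for large $n$ it has at least $(1-2\eta)m$ consistency tokens and at least $\eta m/2$ balance tokens. We set $k=S_0B^{-N}$. The construction takes polynomial time.

**If the instance is satisfiable,** take a satisfying labeling. For each slot $(i,u)$, write a run of $m/N$ copies of $(i,u,a)$, where $a$ is the label of $u$. All balance words have $z=0$. Under any $t$, each occupied cell $c$ receives exactly one of these words for each index, and $\sum_ig(\theta(c)+i)=0$. So all consistency words have $z=0$ too. The score is $k$, and the cost is

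$$\beta N=\beta\sqrt m/\lambda\le\eta\tau\sqrt m.\tag{3}$$

**If at most a fraction $\gamma$ is satisfiable,** we show that every $e$ of length $l$ costs at least $(1-6\eta)\tau\sqrt m$. We may assume $\operatorname{cost}(e)\le\tau\sqrt m$, which implies $r\le\tau\lambda N/\beta$.

*Step 1: the sentence is spread over the slots.* Let $P_\alpha$ be the sum of $p_x$ over the words in slot $\alpha$. A balance word has $z=\pm\kappa\sum_\alpha(P_\alpha-1/N)\chi_{\rho\alpha}$. Orthogonality and (2) give

$$\tau\sqrt m\ge\frac{\eta m}2\cdot\frac{\kappa^2}2\sum_\alpha\Big(P_\alpha-\frac1N\Big)^2.$$

By the choice of $\lambda$, the sum is at most $1/N$. Thus

$$\sum_\alpha P_\alpha^2\le2/N.\tag{4}$$

*Step 2: different indices rarely share a cell.* Choose $t$ uniformly. Let $\xi(i,u,a)$ be the probability that the cell of $(i,u,a)$ also receives a word of $e$ whose index differs from $i$. Let $a_{iu}$ be a label maximizing this probability, and call the maximum $\xi(i,u)$.

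Fix indices $i\ne i'$ and choose $u$ uniformly. Put $w=M_{t_i}(u)$ and $u'=M_{t_{i'}}^{-1}(w)$. Then $w$ is uniform, and given $w$, the vertices $u$ and $u'$ are independent uniform neighbors. Let $\mathcal L(u')$ be the set of labels that $e$ uses in slot $(i',u')$. The word $(i,u,a_{iu})$ shares its cell with a word of $e$ of index $i'$ exactly when

$$\pi_{uw}(a_{iu})\in\pi_{u'w}(\mathcal L(u')).\tag{5}$$

Since $u'$ is uniform, the probability that $|\mathcal L(u')|>D$ is at most $r/(Dn)$.

Now form a random labeling. Give each $u$ the label $a_{iu}$. For each $w$, pick a random neighbor $u'$ and project a random member of $\mathcal L(u')$, using any label if that set is empty. The expected fraction of satisfied edges is at least $1/D$ times the probability that (5) holds and $|\mathcal L(u')|\le D$. That probability is therefore at most $D\gamma$.

Summing over $i'$ and averaging over $i$ gives

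$$\frac1N\sum_\alpha\xi(\alpha)\le q\Big(\frac r{Dn}+D\gamma\Big)\le\frac{\eta^2}2.$$

For a given $t$, let $p_c$ be the sum of $p_x$ over the words sent to the cell $c$. Call an occupied cell *pure* if the words of $e$ sent to it all have the same index, and *mixed* otherwise. By Cauchy–Schwarz, (4) and $\xi^2\le\xi$,

$$\mathrm E_t\sum_{c\text{ mixed}}p_c\le\sum_\alpha P_\alpha\xi(\alpha)\le\sqrt{\frac2N\cdot\frac{N\eta^2}2}=\eta.\tag{6}$$

*Step 3: pure cells cannot cancel.* Fix $t$. Then $z(t,\theta)=\sum_cY_c$, where $Y_c$ collects the words sent to $c$. Each $Y_c$ depends only on $\theta(c)$ and has mean zero. By 3-wise independence,

$$\mathrm E_\theta z^2=\sum_c\mathrm EY_c^2,\qquad\mathrm E_\theta z^3=\sum_c\mathrm EY_c^3.$$

A cell receives words from at most $q$ slots. By (4), $|Y_c|\le Rq\sqrt{2/N}$, which is at most $\eta$ for large $n$. A pure cell has $\mathrm EY_c^2=p_c^2\,\mathrm Eg^2$, and there are at most $r$ pure cells. Using (2) and Cauchy–Schwarz,

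$$\mathrm E_\theta\phi(z)\ge\frac{1-\eta}2\sum_c\mathrm EY_c^2\ge\frac{(1-\eta)^2\sigma^2}{2r}\Big(\sum_{c\text{ pure}}p_c\Big)^2.$$

By (6) and Jensen's inequality, the average over $t$ is at least $(1-\eta)^4\sigma^2/(2r)$. There are at least $(1-2\eta)m$ consistency tokens, so (1) and the arithmetic-geometric mean inequality give

$$\operatorname{cost}(e)\ge\beta r+(1-6\eta)\frac{\sigma^2m}{2r}\ge(1-6\eta)\tau\sqrt m.$$

This exceeds the cost in (3) by at least $(1-7\eta)\tau\sqrt m>(\tau-\delta)\sqrt m$. Theorem 1(b) follows. ∎

### 4.2 Reduction 2 (from Three-Dimensional Matching Problem)

This reduction proves Theorem 2(b). As in Knight's set cover reduction, English words stand for sets. We start from a result of Petrank (1994).

*There is a constant $\gamma_0>0$ such that, given a collection of triples on $3K_0$ elements, it is NP-hard to distinguish the case in which $K_0$ triples are pairwise disjoint from the case in which at most $(1-\gamma_0)K_0$ are.*

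**Sizes.** Let $c_1\le\delta^2/20736$ be the reciprocal of an integer. Choose a sufficiently large $m$, equal to three times a power of four and polynomial in $K_0$, with $c_1m^\delta\ge32K_0^2$. Let $l$ be the least power of four that is at least $L$. Then $l\le m/3$ and $l<4L$.

Let $K$ be the largest power of four satisfying

$$K\le l\quad\text{and}\quad K\beta\le c_1\psi(K).\tag{7}$$

The second condition is the rational comparison $B^{K/c_1}\le(1+R/K)^m$, so $K$ is computable in polynomial time.

We have $K\ge K_0$. Indeed, the least power of four $K_1\ge K_0$ satisfies $2K_1^2\le c_1m^\delta$. Hence $K_1\le l$ and

$$K_1\beta\le K_1m^{1-\delta}\le c_1m/(2K_1)\le c_1\psi(K_1).$$

Enlarge the instance to $3K$ elements by taking $\lfloor K/K_0\rfloor$ disjoint copies and adding isolated triples. A yes instance now has an exact cover by $K$ triples. A no instance has at most $(1-2\gamma)K$ disjoint triples, where $\gamma=\gamma_0/4$.

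In a no instance, suppose $r$ triples leave $h$ elements uncovered. List the triples in any order. Those contributing three new elements are pairwise disjoint, so $3K-h\le2r+(1-2\gamma)K$. Therefore

$$r+h\ge r+h/2\ge(1+\gamma)K.\tag{8}$$

**Channel.** Put $\kappa=(R-1)/(3K)$. If $\kappa\ge1$, let $n=1$. Otherwise let $n$ be the largest power of four not exceeding $\min(K,1/\kappa)$.

Write $J$ for an all-ones matrix. Let $\chi$ be the $n\times n$ tensor power of the $4\times4$ matrix $J-2I$. It is a symmetric $\pm1$ matrix with $\chi^2=nI$ and row sums $\sqrt n$. The 0/1 matrix $A_0=(J+\chi)/2$ has row and column sums $t=(n+\sqrt n)/2\in[n/2,n]$. Also $4A_0^2=(n+2\sqrt n)J+nI$, so

$$\|A_0y\|^2\ge\frac n4\|y\|^2\quad\text{for every vector }y.\tag{9}$$

Let $A$ be the $3K\times3K$ block-diagonal matrix with blocks $A_0$. Its columns correspond to the elements, and its rows to the French words. The English words are the triples. Define

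$$1+Z(\omega,x)=\frac{1+\frac{R-1}3\sum_{u\in x}A_{\omega u}}{1+\kappa t}.$$

The numerator lies in $[1,R]$, and its average over $\omega$ is the denominator. Let $f$ contain each French word $m/(3K)$ times, so that $Z$ has all the required properties. Set $k=S_0B^{-K}$.

For a string $e$, define the coverage of an element $u$ as $y_u=K\sum_{x\ni u}p_x$. Then

$$z=\frac\kappa{1+\kappa t}A(y-\mathbf1).$$

We claim that if the triples in $e$ leave $h$ elements uncovered, then

$$\sum_j\phi(z(f_j))\ge h\,c_1\psi(K)/K.\tag{10}$$

Suppose first that $\kappa\ge1$, so that $A=I$. An uncovered element gives a French word with

$$\phi(z)=\ln(1+\kappa)-\frac\kappa{1+\kappa}\ge\frac14\ln(1+\kappa).$$

The inequality holds at $\kappa=1$, and the difference between its sides increases from there.

Suppose next that $\kappa<1$, so that $\kappa t\le\kappa n\le1$. Consider one block, with $h'$ uncovered elements.

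- If its total coverage is at most $2n$, then $z\le2$ throughout the block. By (2) and (9), the sum of $\phi(z)$ over the block is at least $\frac16(\frac\kappa2)^2\frac n4h'=\kappa^2nh'/96$.
- If its total coverage exceeds $2n$, then the mean of $z$ over the block is at least $\kappa t/2\ge\kappa n/4$. By convexity and (2), the sum is at least $n\phi(\kappa n/4)\ge\kappa^2n^3/96\ge\kappa^2nh'/96$.

Moreover $\kappa n\ge\frac14\min(\kappa K,1)\ge\delta/12$. In both ranges of $\kappa$ we therefore obtain

$$\sum_\omega\phi(z(\omega))\ge\frac\delta{1152}\,h\ln(1+\kappa).$$

Since $\kappa\ge(\delta/6)R/K$, concavity gives $\ln(1+\kappa)\ge(\delta/6)\ln(1+R/K)$. Multiplying by $m/(3K)$ proves (10).

**If there is an exact cover,** write each of its triples as a run of length $l/K$. Then $y=\mathbf1$, the cost is $K\beta$, and the score is $k$.

**If at most $(1-2\gamma)K$ triples are disjoint,** put $\pi=c_1\psi(K)/K$. By (7), $\pi\ge\beta$. By (1), (10) and (8),

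$$\operatorname{cost}(e)\ge\beta r+\pi h\ge(1+\gamma)K\beta+(\pi-\beta)h.$$

There are two cases.

- If $K<l$, the maximality of $K$ gives $4K\beta>c_1\psi(4K)\ge c_1\psi(K)/4$. The cost then exceeds $K\beta$ by at least $\gamma c_1\psi(K)/16$.
- If $K=l$, then $r\le K$, so $h\ge\gamma K$ by (8). The cost then exceeds $K\beta$ by at least $\gamma K\pi=\gamma c_1\psi(K)$.

Finally, $\min(K,L)\ge K/4$, so $\Delta\le K\beta+4\psi(K)\le5\psi(K)$. The gap is at least $\gamma c_1\Delta/80$, and Theorem 2(b) holds with $c_0=\gamma c_1/100$. ∎

## 5. Discussion

Knight located the difficulty of decoding in ordering the English words and in covering the French ones. With smooth tables neither imposes a hard constraint, and what remains is a trade-off. Each seam can cost $\ln B$ in source log-probability, while a sentence made of only $K$ pieces can lose about $\sigma^2m/(2K)$ in the channel. Theorem 1 says that, in the worst case and to leading order, no polynomial-time decoder beats splicing independent samples unless P = NP.

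Under the hypotheses of Theorem 2, and assuming P ≠ NP, the best worst-case loss takes the following forms.

| Source | Channel | Minimum length $L$ | Best polynomial-time loss |
|---|---|---|---|
| unigram | $R\le m$ | $\lfloor m/3\rfloor$ | $\Theta(R)$ |
| $B\ge2$ | $R\ln B\le m$ | $\lfloor m/3\rfloor$ | $\Theta(\sqrt{mR\ln B})$ |
| fixed $B$ | fixed $R$ | $\lceil m^\alpha\rceil$, $0<\alpha\le1/2$ | $\Theta(m^{1-\alpha})$ |
| any allowed $B$ | $R\ge L^{1+\delta}$ | any allowed $L$ | $\Theta(m\ln R)$ |

For fixed $R$, the first two rows separate unigram from bigram sources. Unigrams permit a constant-factor approximation, though no approximation scheme, while bigrams force a factor exponential in $\sqrt m$. The third row shows that Theorem 1(a) needs some restriction on length.

Other work following Knight has examined richer models and other notions of error. Udupa and Maji (2006) prove hardness results for alignment, probability computation and decoding in the higher IBM models. Fleming, Kolokolova and Nizamee (2015) show that it is hard to find a Model 3 decoding that agrees with an optimal one on substantially more than half of its words. We know of no earlier matching bounds on the score attainable in Model 1 with smooth tables.

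Several of our tools come from elsewhere. Combining Label Cover with sets that fit together only when labels agree is Feige's (1998) partition-system idea, and Step 2 uses the customary list-decoding argument. The closest general result we know is that of Barman, Fawzi and Fermé (2021), who use this idea to show that relaxation and rounding is optimal for concave coverage problems. Their guarantees are constant ratios of a coverage objective under a cardinality or matroid constraint. Here the source links neighboring choices, and the threshold is an additive term of order $\sqrt m$ in a sum of $m$ channel terms. Amplifying a gap with Hadamard matrices comes from the discrepancy lower bound of Charikar, Newman and Nikolov (2011).

Our bounds concern the worst case, and the vocabularies in the reductions grow with the sentence. Trained lexical tables can have very large $R$. For them Theorem 2 is the relevant statement, and the leading constant for growing $R$ remains open.
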